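# A Short Proof of the Continuous Birkhoff Decomposition Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods can be applied to an objective on permutations once it is extended to the doubly stochastic matrices. Nerem, Luo, Rafiey and Wang build such an extension from their main theorem: subtracting the permutation matrices greedily, in any fixed order, gives a sparse Birkhoff decomposition with Lipschitz continuous coefficients. We give a short, self-contained proof based on one identity, which writes zero as a sum of non-negative terms. The first term shows that the decomposition is exact, and the others show that it has at most $(n-1)^2+1$ summands. Reweighting the terms shows that the coefficients are piecewise affine, and hence differentiable almost everywhere. The theorems of Hall, Birkhoff and Rademacher are not used. Finally, a weighted version of the one combinatorial step lowers the cost of computing the score-induced decomposition from $O(n^5)$ to $O(n^4)$.

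## 1 Introduction

A continuous extension turns a discrete objective into one that can be optimized by following gradients. It is most useful when every fractional point can be rounded to a discrete point that is at least as good. The Lovász extension [11] does this for set functions. Problems such as quadratic assignment and the traveling salesperson problem call for an analogue on **permutations**.

Nerem, Luo, Rafiey and Wang [13] supplied this analogue, the *Birkhoff extension*. They write a doubly stochastic matrix as a convex combination of permutation matrices and average the objective with the same weights. Their main theorem says that a particular greedy choice of weights is valid, sparse and continuous. This paper simplifies the proof of that theorem and of the properties of the extension that rest on it.

### 1.1 Our work

List the $n\times n$ permutation matrices as $P_1,\dots,P_N$, where $N=n!$. Starting from a doubly stochastic matrix $A$, subtract from it, for each $\ell$ in turn, the largest multiple $\alpha_\ell P_\ell$ that leaves all entries non-negative. Let $R$ be what remains at the end.

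**One identity.** Step $\ell$ leaves a zero at some position $c_\ell$ where $P_\ell$ has a one. What is left after that step is $R$ plus everything subtracted later, so
$$R(c_\ell)+\sum_{m>\ell}\alpha_mP_m(c_\ell)=0 .$$
All terms are non-negative, so all vanish. The table shows how this replaces several separate arguments of [13].

| Conclusion | Proof in [13] | Proof here |
|---|---|---|
| Non-negativity and continuity | Two inductions, one carrying three invariants | Each step is a Lipschitz self-map of one cone |
| Exactness | Hall's theorem and a contradiction tracking supports | First term of the identity and one cycle exchange |
| Number of terms | A count of zeros, later sharpened by a separate induction | Remaining terms of the identity |
| A.e. differentiability | A chart and Rademacher's theorem | The identity with other weights |
| Gradient formula | A separate genericity argument | No further argument |
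| Correctness of the algorithm | An induction aligning two index sequences | Delete the steps that subtract nothing |

**Faster computation.** The cycle exchange can be performed along a shortest cycle. This updates the best permutation without recomputing it, and gives an improvement in running time of the kind asked for in the concluding section of [13]. Nothing else in the paper depends on this improvement.

In summary, the **contributions** are:

- A short proof of the main theorem of [13], for every ordering and every doubly stochastic matrix, that cites no other result (Thm. 2.4).
- A direct proof, from the same identity, that the coefficients are piecewise affine (Thm. 2.5).
- An $O(n^4)$ implementation of the score-induced decomposition (App. B).

### 1.2 Related work

**Extensions and optimization.** The closest work is [13]. The definitions of the decomposition and the extension, Algorithm 1, and the properties in Section 2.3 come from there. Our Thms. 2.4, 2.5 and 2.7 contain the theorems with the same numbers in its conference version. Two observations that we use also appear there, in different proofs: a zero of the residual is permanent, and the permutations that are used are linearly independent. Our simplification is to obtain both from one equation, and to use that equation for differentiability and for the algorithm as well. Later papers [7, 14] treat other polytopes with other decompositions. Their main theorems assert a.e. differentiability but not continuity.

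**Birkhoff decompositions.** The existence of a decomposition is Birkhoff's theorem [2], and the bound $(n-1)^2+1$ is classical [12]. Lemma 2.2 is classical too. It goes back to Kőnig [9], and our proof is the usual alternating-path argument, written in terms of cycles. We include it so that no work is hidden in a citation. For another known route that avoids Hall's theorem, see [8, §2].

**Barycentric coordinates and triangulations.** Kalman [6] proved that every polytope has continuous barycentric coordinates. The simplices in Thm. 2.5 are those of a pulling triangulation, which Stanley [16, Example 2.4(b)] studied for the Birkhoff polytope; see also [1, §2]. This picture suggested our treatment of differentiability. A proof through that theory needs the vertices and faces of the polytope, the fact that pulling gives a triangulation, and the identification of its coordinates with the greedy ones. We use none of these.

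**Updating matchings.** App. B combines known techniques: shortest paths with potentials [4], the repair of an optimal assignment after a change [10], and the charging of repairs to deleted entries. The last is described for unweighted Birkhoff decompositions in [5].

## 2 Birkhoff Extension

This section states the results, first for the decomposition and then for the extension. All proofs are in App. A.

### 2.1 Preliminaries

Let $\mathcal K_n$ be the cone of non-negative $n\times n$ matrices whose row and column sums all have one common value, the *line sum*. The doubly stochastic matrices $\mathcal D_n$ are those with line sum $1$, and $\mathcal P_n\subseteq\mathcal D_n$ is the set of permutation matrices. A *cell* is a pair $c=(i,j)$. For $P\in\mathcal P_n$ we write $c\in P$ when $P(c)=1$.

Derivatives and null sets are taken in the affine space $H$ of real matrices whose row and column sums are all $1$. Running times count arithmetic operations and comparisons.

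**Definition 2.1.** A *matching* of $B\in\mathcal K_n$ is a matrix $P\in\mathcal P_n$ with $B(c)>0$ for all $c\in P$. The digraph $G(B)$ has vertices $1,\dots,n$ and an arc $i\to j$ whenever $B(i,j)>0$. Loops are allowed and count as cycles.

**Lemma 2.2.** *Let $B\in\mathcal K_n$ be non-zero. Then (a) every vertex of $G(B)$ lies on a directed cycle, and (b) $B$ has a matching.*

### 2.2 A continuous and piecewise affine Birkhoff decomposition

Fix any enumeration $P_1,\dots,P_N$ of $\mathcal P_n$.

**Definition 2.3 (Continuous Birkhoff decomposition [13]).** For $A\in\mathcal D_n$ and $\ell=1,\dots,N$, put
$$\alpha_\ell(A)=\min_{c\in P_\ell}\Big(A(c)-\sum_{m<\ell}\alpha_m(A)P_m(c)\Big).$$
An index $\ell$ is *active* if $\alpha_\ell(A)\ne0$. The set of active indices is $L_+(A)$.

**Theorem 2.4 (Main theorem).** *For every enumeration of $\mathcal P_n$:*

*(i) each $\alpha_\ell:\mathcal D_n\to\mathbb R$ is Lipschitz continuous.*

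*Moreover, for every $A\in\mathcal D_n$:*

*(ii) the numbers $\alpha_\ell(A)$ are non-negative and sum to $1$;*

*(iii) $A=\sum_\ell\alpha_\ell(A)P_\ell$;*

*(iv) the matrices $P_\ell$ with $\ell\in L_+(A)$ are linearly independent, and $|L_+(A)|\le(n-1)^2+1\le n^2-n+1$.*

Thus $\Delta(A)=\mathrm{Conv}\{P_\ell:\ell\in L_+(A)\}$ is a simplex that contains $A$. The next theorem gives the decomposition of every point of this simplex.

**Theorem 2.5.** *Let $A\in\mathcal D_n$. On $\Delta(A)$, the function $\alpha_\ell$ is the barycentric coordinate of $P_\ell$ if $\ell\in L_+(A)$, and is zero otherwise. For all $A$ outside finitely many hyperplanes of $H$, the simplex $\Delta(A)$ is a neighborhood of $A$ in $H$. In particular, the coefficients are differentiable almost everywhere.*

Definition 2.3 has $n!$ steps, but only the active ones need to be carried out. They can be found quickly when the order comes from a linear function.

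**Definition 2.6 (Score-induced decomposition [13]).** A real $n\times n$ matrix $S$ is *identifying* if the scores $\langle S,P\rangle=\sum_{c\in P}S(c)$, for $P\in\mathcal P_n$, are distinct. The *$S$-induced decomposition* uses the enumeration by decreasing score.

> **Algorithm 1** ([13]). Set $B\gets A$. While $B\neq0$:
>
> 1. Let $P$ be the matching of $B$ with the highest score.
> 2. Let $\alpha=\min_{c\in P}B(c)$.
> 3. Output $(\alpha,P)$ and set $B\gets B-\alpha P$.

**Theorem 2.7.** *For identifying $S$, Algorithm 1 outputs exactly the active terms of the $S$-induced decomposition, in $O(n^5)$ time.*

App. B improves this bound to $O(n^4)$.

### 2.3 Properties of Birkhoff extension

**Definition 2.8 ([13]).** The *Birkhoff extension* of $f:\mathcal P_n\to\mathbb R$ is
$$F(A)=\sum_\ell\alpha_\ell(A)f(P_\ell).$$
The rounding $\mathrm{round}(A)$ is a minimizer of $f$ among the $P_\ell$ with $\ell\in L_+(A)$.

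**Property 1.** *$F$ agrees with $f$ on $\mathcal P_n$ and is Lipschitz continuous. At almost every $A$ it is differentiable, with $\nabla F(A)=\sum_{\ell\in L_+(A)}f(P_\ell)\nabla\alpha_\ell(A)$.*

**Property 2.** *For a score-induced decomposition, $F(A)$ and $\mathrm{round}(A)$ can be computed with one run of Algorithm 1 and at most $(n-1)^2+1$ evaluations of $f$.*

**Property 3.** *$\min F=\min f$, and $\operatorname{argmin}F\subseteq\mathrm{Conv}(\operatorname{argmin}f)$.*

**Property 4.** *Let $A\in\mathcal D_n$.*

1. *$f(\mathrm{round}(A))\le F(A)$. In particular, $F(A)\le C\min F$ implies $f(\mathrm{round}(A))\le C\min f$.*
2. *If the decomposition is $S$-induced and $P^*$ is a matching of $A$ with $\max_c|S(c)-P^*(c)|<\frac1{2n}$, then $f(\mathrm{round}(A))\le f(P^*)$.*

In [13], Property 4(2) is stated without requiring $P^*$ to be a matching of $A$. This requirement holds whenever $A$ has positive entries. It cannot be dropped, since a permutation matrix $A$ with $f(A)>f(P^*)$ rounds to itself.

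## 3 Concluding remarks

Exactness, sparsity and piecewise affineness of the continuous Birkhoff decomposition all follow from the zero that each step leaves behind. Birkhoff's theorem is obtained along the way, as parts (ii) and (iii) of Thm. 2.4. The bound $(n-1)^2+1$ is sharp: by Thm. 2.5, the simplex $\Delta(A)$ has the full dimension $(n-1)^2$ of $H$ for almost every $A$.

We have not tried to optimize the Lipschitz constant. We have also not tested the method of App. B experimentally. It reuses work within one decomposition, and it would be useful to know whether work can also be reused between nearby inputs.

## A Deferred Proofs

**Proof of Lemma 2.2.** (a) Let $r>0$ be the line sum. Fix a vertex $s$, and let $U$ be the set of endpoints of non-empty walks from $s$. The rows indexed by $U\cup\{s\}$ have all their mass in the columns indexed by $U$, so $r\,|U\cup\{s\}|\le r\,|U|$. Hence $s\in U$, and $s$ lies on a cycle.

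(b) Choose $P\in\mathcal P_n$ with the fewest cells on which $B$ vanishes. After permuting columns, we may assume $P=I$. If $B(s,s)=0$, take a cycle through $s$, and for each of its arcs $i\to j$ replace the cell $(i,i)$ by $(i,j)$. The new permutation has fewer cells on which $B$ vanishes, a contradiction. ∎

**Proof of Thm. 2.4.** For $P\in\mathcal P_n$ put
$$\mu_P(B)=\min_{c\in P}B(c),\qquad T_P(B)=B-\mu_P(B)P .$$
Both maps are Lipschitz, and $T_P$ sends $\mathcal K_n$ into itself. Definition 2.3 says that $\alpha_\ell=\mu_{P_\ell}(B_{\ell-1})$, where $B_0=A$ and $B_\ell=T_{P_\ell}(B_{\ell-1})$. So $\alpha_\ell$ is non-negative and is a composition of Lipschitz maps, which proves (i).

Let $R=B_N\in\mathcal K_n$. For every $\ell$, active or not, let $c_\ell\in P_\ell$ be a cell attaining the minimum that defines $\alpha_\ell$. Then
$$0=B_\ell(c_\ell)=R(c_\ell)+\sum_{m>\ell}\alpha_mP_m(c_\ell).$$
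Every term is non-negative, so
$$R(c_\ell)=0\qquad\text{and}\qquad P_m(c_\ell)=0\ \text{ for all active } m>\ell. \tag{$*$}$$

By the first half of $(*)$, no $P_\ell$ is a matching of $R$. So $R=0$ by Lemma 2.2, which is (iii). Summing one row of (iii) gives $\sum_\ell\alpha_\ell=1$, which completes (ii).

By the second half, the square array $\big(P_m(c_\ell)\big)_{\ell,m\in L_+(A)}$ is triangular with ones on its diagonal. So the active $P_m$ are linearly independent. They lie in the linear space of real matrices whose row and column sums are all equal. Such a matrix is determined by that sum and its upper left $(n-1)\times(n-1)$ block, so this space has dimension at most $(n-1)^2+1$. This proves (iv). ∎

**Proof of Thm. 2.5.** Keep the cells $c_\ell$ chosen for $A$. Write a point of $\Delta(A)$ as a convex combination $X=\sum_m\beta_mP_m$ with $\beta_m=0$ for $m\notin L_+(A)$, and put $X_\ell=\sum_{m>\ell}\beta_mP_m$. This matrix is non-negative, and $X_\ell(c_\ell)=0$ by $(*)$. Since $X_{\ell-1}=\beta_\ell P_\ell+X_\ell$, we get
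$$\mu_{P_\ell}(X_{\ell-1})=\beta_\ell,\qquad T_{P_\ell}(X_{\ell-1})=X_\ell .$$
This is the recursion started at $X_0=X$, so $\alpha_\ell(X)=\beta_\ell$ for all $\ell$.

Only finitely many simplices $\Delta(A)$ occur. Their boundaries in $H$ lie in finitely many hyperplanes; here a simplex of lower dimension is its own boundary. Any $A$ outside these hyperplanes is interior to $\Delta(A)$, where all the coefficients are affine. ∎

**Proof of Thm. 2.7.** If $\ell$ is active, then $P_\ell$ is a matching of $B_{\ell-1}$. It is the first such matching in the enumeration, because $B_{\ell-1}(c_m)\le B_m(c_m)=0$ for $m<\ell$. So each active step is one iteration of Algorithm 1. The other steps leave the residual unchanged, and the last residual is $R=0$. Deleting those steps therefore turns the recursion into Algorithm 1.

There are $O(n^2)$ iterations by Thm. 2.4(iv). Each finds a maximum-weight perfect matching in a bipartite graph with $n$ vertices on each side. As in [13], we use the Hungarian method, which does this in $O(n^3)$ time [15, Ch. 17]. ∎

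**Proof of Properties 1–4.** If $A\in\mathcal P_n$, then by Thm. 2.4(ii) and (iii) every active $P_\ell$ has its support inside that of $A$, and so equals $A$. Hence $F(A)=f(A)$. Lipschitz continuity follows from Thm. 2.4(i). By Thm. 2.5, almost every $A$ has a neighborhood on which the active coefficients are affine and the others vanish. This proves Property 1. Property 2 follows from Thms. 2.4(iv) and 2.7.

The remaining arguments are those of [13]. The value $F(A)$ is an average, with positive weights, of the active values $f(P_\ell)$. Hence
$$\min f\le f(\mathrm{round}(A))\le F(A),$$
and $F(A)=\min f$ forces every active $P_\ell$ to minimize $f$. Since $F$ extends $f$, Properties 3 and 4(1) follow.

For Property 4(2), every permutation matrix $Q\ne P^*$ satisfies
$$\langle S,Q\rangle<\langle P^*,Q\rangle+\tfrac12\le n-\tfrac12<\langle S,P^*\rangle .$$
So $P^*=P_1$, and the index $1$ is active because $P^*$ is a matching of $A$. ∎

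## B Faster Computation by Cycle Exchanges

We use one standard fact. In a digraph with $O(n)$ vertices and non-negative arc lengths, Dijkstra's algorithm [3] finds shortest paths from one vertex to all others in $O(n^2)$ time.

**Theorem B.1.** *If $A\in\mathcal D_n$ has $z$ non-zero entries, Algorithm 1 can be implemented in $O(zn^2)$ time. In particular, $O(n^4)$ time always suffices.*

**Proof.** Along with the residual $B$, maintain a permutation $P$ and a matrix $C$ such that

- $C(i,j)=u_i+v_j-S(i,j)$ for some numbers $u_i,v_j$;
- $C(c)\ge0$ whenever $B(c)>0$.

Initially $P=I$ and $C(c)=\max_{c'}S(c')-S(c)$. Call a cell $c$ *tight* if $B(c)>0$ and $C(c)=0$. While $B\ne0$, perform whichever of the following two steps applies.

*Subtraction.* Suppose all cells of $P$ are tight. Then $P$ is a matching of $B$, and every matching $Q$ of $B$ satisfies
$$\langle S,P\rangle-\langle S,Q\rangle=\langle C,Q\rangle-\langle C,P\rangle=\langle C,Q\rangle\ge0 .$$
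So $P$ is the permutation that Algorithm 1 requires, and we perform that iteration. The conditions on $C$ persist because the support of $B$ shrinks.

*Repair.* Otherwise, relabel the columns so that $P=I$, and choose $s$ with $(s,s)$ not tight. Give each arc $i\to j$ of $G(B)$ the length $C(i,j)$. Let $d(j)\in[0,\infty]$ be the least length of a non-empty walk from $s$ to $j$. By Lemma 2.2(a), $d(s)$ is finite. Dijkstra's algorithm, with $s$ split into a source and a sink, computes $d$ and a cycle $\Gamma$ through $s$ of length $d(s)$. Put
$$h(j)=\min\{d(j),d(s)\},\qquad g(s)=0,\qquad g(i)=h(i)\ \text{ for } i\ne s .$$

Every arc $i\to j$ satisfies $h(j)\le g(i)+C(i,j)$. For $i=s$ this follows from $d(j)\le C(s,j)$. For $i\ne s$ it follows from $d(j)\le d(i)+C(i,j)$ and $C(i,j)\ge0$. Equality holds on the arcs of $\Gamma$, since the non-empty initial segments of $\Gamma$ are shortest walks and have length at most $d(s)$.

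Replace each $C(i,j)$ by $C(i,j)+g(i)-h(j)$. Both conditions on $C$ are preserved, the arcs of $\Gamma$ become tight cells, and $C(i,i)$ is unchanged for $i\neq s$. Now, for each arc $i\to j$ of $\Gamma$, replace the cell $(i,i)$ of $P$ by $(i,j)$. The number of non-tight cells of $P$ falls by at least one.

*Counting.* Initially $P$ has at most $n$ non-tight cells. A subtraction creates a new one only where an entry of $B$ becomes zero, which happens at most $z$ times in all. So there are at most $n+z\le2z$ repairs. There are also at most $z$ subtractions, since each creates a zero. Every step takes $O(n^2)$ time. ∎
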